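\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,booktabs,tcolorbox}
\usepackage[margin=2cm]{geometry}
\newtcolorbox{mybox}[1]{colback=white,colframe=blue!45,boxrule=1pt,fonttitle=\bfseries,title={#1}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ob}{\mathbf{O}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QEC}{\mathsf{QEC}}
\newcommand{\wq}{w_{\rm q}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
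\newcommand{\diag}{\operatorname{diag}}

\title{\bf Asymptotically Optimal Key-Error Thresholds for\\ Memoryless Quantum Encrypted Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum encrypted control protects a feedback loop with keys that the sensor and the actuator measure from entangled pairs. Ren, Quevedo, Sukkarieh and Shi showed that their realization of this scheme is mean-square stable when the key error probability $p$ is small enough. This paper determines how much error can be tolerated, for single-input linear plants and unquantized ciphertexts. We first give a necessary and sufficient stability condition for their realization. For unstable plants and symmetric errors, its threshold is of order $2^{-w_b}$, where $w_b$ is the number of key bits per state coordinate. This corrects the value they state. We then remove the decay. With the same number of pairs and the same ciphertext distribution, supplemented by an independent public string, every stable $n$-dimensional loop tolerates any symmetric error with $n(1-2p)\log_2\frac{1-p}{p}>1$ once $w_b$ is large. For $n=3$ this means $p<1/3$. Finally, we consider memoryless realizations that hide the direction of the state and hide its log-norm on a scale $L$. For an unstable plant with Mahler measure $M$, we prove that $(2+o(1))(1-M^{-2})L/J$ pairs per step are necessary and sufficient as $L\to\infty$, where $J$ is an explicit function of the shared two-qubit state. Necessity covers all homogeneous realizations and all nonlinear ones whose one-step gain is subexponential in $L$.
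\end{abstract}

\section{Introduction}

When a feedback loop is closed over a network, its signals are exposed both on the links and at the server that evaluates the control law. Encrypted control limits this exposure by having the server work on ciphertexts \cite{survey}. Early designs used homomorphic public-key encryption \cite{KF,FSB}. Cheaper designs use one-time pads \cite{SJ} or random affine masks, whose leakage was examined in \cite{SBS}.

One-time pads and masks consume fresh keys, which a quantum channel can supply. In \cite{Ding}, raw quantum keys were used as pads and the effect of their errors was attenuated by a Kalman filter. Ren, Quevedo, Sukkarieh and Shi \cite{Ren} introduced quantum encrypted control ($\QEC$), in which only the sensor and the actuator hold keys. In their exponential-logarithmic realization, the sensor divides each state coordinate by a $w_b$-bit secret integer, and the actuator multiplies by its own copy of that integer. Their main result \cite[Theorem~2]{Ren} gives a sufficient bound $p\le p^\ast$ on the bit error probability for mean-square stability. The scheme was extended to explicit model predictive control in \cite{Mi}, with identical keys. We know of no later improvement of the threshold.

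Two questions remain open after \cite{Ren}. First, the condition is only sufficient, so the actual tolerance of the realization is unknown. Second, it concerns one realization, so it does not show how much of the sensitivity to key errors is forced by confidentiality. Both questions turn on rare events. A mask that hides the size of the state must range over many orders of magnitude. An actuator that mistakes a small mask for a large one applies a huge input, and such mistakes can dominate the second moment even when their probability is exponentially small.

In this paper, we answer the first question exactly and the second asymptotically. Our main tool is a code with which the actuator rejects an overestimate of the mask with a confidence matched to the harm it would cause. We treat single-input plants and unquantized ciphertexts, as in \cite[Theorem~2]{Ren}, and obtain three results.
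\begin{itemize}
\item[(i)] We find the exact stability region of the realization of \cite{Ren} (Theorem~\ref{thm:exact}). For unstable plants and symmetric errors, the threshold is asymptotic to an explicit multiple of $2^{-w_b}$. A positive threshold thus exists, as asserted in \cite{Ren}, but the value stated there is too large for long keys.
\item[(ii)] Keeping the key consumption and the ciphertext distribution of \cite{Ren}, we raise the long-key threshold for symmetric errors to the root of $n(1-2p)\log_2\frac{1-p}{p}=1$ (Theorem~\ref{thm:same}). This root exceeds $0.22$ and depends on the loop only through its dimension $n$. For controllable unstable plants, no other way of agreeing on the coefficients of that cipher by a one-way message does better.
\item[(iii)] We find the asymptotically optimal threshold over all regular memoryless realizations with confidentiality level $L$ (Definitions~\ref{def:conf} and~\ref{def:reg}, Theorem~\ref{thm:main}). For an unstable plant, $\wq$ pairs per step and symmetric errors, it is given by
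\[
\wq\,(1-2p)\ln\frac{1-p}{p}=2L\,(1-M^{-2})
\]
to first order as $L\to\infty$, where $M$ is the Mahler measure of the plant. The theorem also covers biased keys and asymmetric errors.
\end{itemize}

Several ingredients come from earlier work. Result (i) applies the classical second-moment theory of multiplicative noise \cite{WW,Bamieh}. The number $1-M^{-2}$ is the critical delivery probability of an erasure link \cite{Elia}; see also \cite{BMF}. Padding a codeword with a noisy key goes back to \cite{Maurer,JW}. Confirming a tentative decision by a likelihood test is an idea of \cite{YI}, and protecting a special message at a Kullback--Leibler exponent is studied in \cite{BNZ}. Our confidentiality notion is a total-variation form of metric privacy \cite{CABP}. What we add is a nested test that controls the relative error at all scales simultaneously, and a matching converse that turns confidentiality into a signal-to-noise constraint on the input.

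Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:exact} analyzes the realization of \cite{Ren}. Section~\ref{sec:guard} constructs the code and the new realizations. Section~\ref{sec:main} states the optimal threshold. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:con} concludes. The Appendices contain the proofs.

\medskip
\noindent{\bf Notations:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\E$, $\mathsf D$ for expectation and variance. Total variation distance $\TV$ takes values in $[0,1]$, and the divergence $\KL$ is in nats. Addition modulo two is $\oplus$.

\section{Preliminaries and Problem Definition}\label{sec:pre}

We recall the model of \cite{Ren} and then specify the class of realizations over which the threshold will be optimized.

\subsection{Networked Systems}

The plant is
\begin{equation}\label{eq:plant}
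\xb(t+1)=\Ab\xb(t)+\Bb u(t),\qquad \xb(t)\in\mathbb R^n,\quad u(t)\in\mathbb R,
\end{equation}
where $\Bb\ne0$ and $(\Ab,\Bb)$ is stabilizable. The intended control law is $u=\Kb\xb$. A closed loop is \emph{mean-square stable} if, for every $\xb(0)\in\mathbb R^n$, the moments $\E\|\xb(t)\|^2$ are finite and tend to zero. Set
\[
M:=\prod_{i=1}^n\max\{1,|\lambda_i(\Ab)|\},\qquad \theta_c:=1-M^{-2}.
\]
For $\theta\in(0,1]$, we call $\Kb$ \emph{$\theta$-stabilizing} if some $\Pb\succ0$ satisfies
\begin{equation}\label{eq:theta}
\theta(\Ab+\Bb\Kb)^\top\Pb(\Ab+\Bb\Kb)+(1-\theta)\Ab^\top\Pb\Ab\prec\Pb .
\end{equation}
For $\theta=1$ this is the hypothesis $\rho(\Ab+\Bb\Kb)<1$ of \cite{Ren}. A $\theta$-stabilizing gain exists for every $\theta\in(\theta_c,1]$; see \cite{Elia} or Lemma~\ref{lem:mahler}.

\subsection{Quantum Encrypted Control}

At each step, the sensor and the actuator measure $\wq$ fresh pairs in the computational basis. They obtain keys $q,\hat q\in\{0,1\}^{\wq}$, respectively.

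\begin{assumption}[Imperfect Pairs]\label{ass}
The pairs are independent copies of $a|00\rangle+b|01\rangle+c|10\rangle+d|11\rangle$, with $abcd\ne0$ and $|ad|\ne|bc|$.
\end{assumption}

This assumption is in force throughout. The pairs $(q_j,\hat q_j)$ are i.i.d., with probabilities $|a|^2,|b|^2,|c|^2,|d|^2$. The two conditions say that all four outcomes occur and that the keys are not independent. Let $r_i:=\PP(q_j=i)$ and $r:=\min\{r_0,r_1\}$, and let $W_i$ be the law of $\hat q_j$ given $q_j=i$. The quality of the keys will be measured by
\begin{equation}\label{eq:J}
J:=r\big(\KL(W_0\|W_1)+\KL(W_1\|W_0)\big)=\frac{|ad|^2-|bc|^2}{1-r}\ln\frac{|ad|^2}{|bc|^2}\in(0,\infty).
\end{equation}
We call the errors \emph{symmetric} if $|a|=|d|$, $|b|=|c|$ and $p:=|b|^2+|c|^2<1/2$. Then $q$ is uniform and its bits are flipped independently with probability $p$, as in \cite[Lemma~1]{Ren}. In this case $J=(1-2p)\ln\frac{1-p}{p}$, which decreases from $\infty$ to $0$ on $(0,1/2)$. For $y>0$, let $\varphi(y)\in(0,1/2)$ be the root $p$ of
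\[
(1-2p)\log_2\frac{1-p}{p}=y .
\]

A \emph{realization} of $\QEC$ consists of measurable maps
\[
\tilde\xb=f_{\rm Enc}(\xb,q),\qquad \tilde{\mathbf u}=f_{\rm Con}(\Kb,\tilde\xb),\qquad u=f_{\rm Dec}(\tilde{\mathbf u},\hat q),
\]
evaluated by the sensor, the controller and the actuator. As in \cite{Ren}, the maps have no memory. We allow arbitrary ciphertext spaces, and each party may use fresh private randomness. The eavesdropper sees the ciphertexts but not the keys.

The exponential-logarithmic realization of \cite{Ren} has $\wq=nw_b$. Put $N_b:=2^{w_b-1}$. The $i$th block $(q_{i,0},\dots,q_{i,w_b-1})$ of $q$ is mapped bijectively to
\begin{equation}\label{eq:beta}
\beta_i=-(N_b+1)q_{i,w_b-1}+\sum_{j=0}^{w_b-2}2^jq_{i,j}+1\in\mathcal B:=\{\pm1,\dots,\pm N_b\},
\end{equation}
and $\hat\beta_i$ is computed from $\hat q$ in the same way. The three maps are
\begin{equation}\label{eq:explog}
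[\tilde\xb]_i=\exp([\xb]_i/\beta_i),\qquad [\tilde{\mathbf u}]_i=[\tilde\xb]_i^{[\Kb]_i},\qquad u=\sum_{i=1}^n\hat\beta_i\ln[\tilde{\mathbf u}]_i .
\end{equation}

\subsection{Confidentiality and Robustness}

A realization that ignores its keys tolerates every error, so the best threshold is meaningful only at a fixed level of confidentiality. Let $\mathcal P_{\xb}$ be the law of everything the sensor transmits in one step when the state is $\xb$. The controller's message is computed from this transmission and reveals nothing more.

\begin{definition}\label{def:conf}
For $L>0$, a realization is \emph{$L$-confidential} if
\[
\TV(\mathcal P_{\xb},\mathcal P_{\xb'})\le\frac1L\left|\ln\frac{\|\xb\|}{\|\xb'\|}\right|\qquad\text{for all nonzero }\xb,\xb'.
\]
\end{definition}

States of equal norm are then perfectly indistinguishable, and two nonzero states can be told apart with certainty only if their norms differ by a factor of at least $e^L$. This is a guarantee for each ciphertext. For two fixed sequences of plaintexts, the distance is at most the sum of the one-step bounds.

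\begin{definition}\label{def:reg}
Let $\sigma^2(\xb):=\E(u^2\mid\xb)$. A realization is \emph{$\Gamma$-regular} if
\[
\sigma^2(\eta\xb)\le\Gamma\eta^2\big(\sigma^2(\xb)+\|\xb\|^2\big)\qquad\text{for all }\xb\in\mathbb R^n,\ \eta\in(0,1].
\]
\end{definition}

Every \emph{homogeneous} realization, meaning one with $\sigma(\eta\xb)=\eta\sigma(\xb)$, is $1$-regular. This includes \eqref{eq:explog} and all realizations constructed below. An arbitrary nonlinear realization with $\E\|\xb(1)\|^2\le C\|\xb(0)\|^2$ for all $\xb(0)$ is $\Gamma$-regular with $\Gamma=2(C+\|\Ab\|^2)/\|\Bb\|^2$. Our aim is to decide when a regular, $L$-confidential and mean-square stable realization exists.

\section{Exact Threshold of the Exponential-Logarithmic Realization}\label{sec:exact}

Under \eqref{eq:beta}--\eqref{eq:explog}, the input is $u=\sum_i\xi_i[\Kb]_i[\xb]_i$, where the ratios $\xi_i:=\hat\beta_i/\beta_i$ are i.i.d. For a matrix $\bar\Ab$ with $\rho(\bar\Ab)<1$, define
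\[
\Gb(\bar\Ab):=\sum_{j\ge0}\bar\Ab^j\Bb\Bb^\top(\bar\Ab^\top)^j,\qquad g(\bar\Ab):=\sum_{i=1}^n[\Kb]_i^2\,[\Gb(\bar\Ab)]_{ii}.
\]

\begin{theorem}\label{thm:exact}
Let $\bar\Ab:=\Ab+\E(\xi_1)\Bb\Kb$. The realization \eqref{eq:beta}--\eqref{eq:explog} is mean-square stable if and only if $\rho(\bar\Ab)<1$ and $\mathsf D(\xi_1)\,g(\bar\Ab)<1$. For symmetric errors,
\begin{equation}\label{eq:S}
\E(\xi_1)=1-2p,\qquad \mathsf D(\xi_1)=p(1-p)S,\qquad S:=\frac{4^{w_b}+3\cdot2^{w_b}+2}{3N_b}\sum_{j=1}^{N_b}\frac1{j^2}.
\end{equation}
Suppose in addition that $\rho(\Ab+\Bb\Kb)<1\le\rho(\Ab)$, and put
\[
p_0:=\frac{9}{\pi^2\,g(\Ab+\Bb\Kb)}\,2^{-w_b}.
\]
For each $\eta\in(0,1)$ and all large $w_b$, the loop is mean-square stable for $p\le(1-\eta)p_0$ and is not for $p\ge(1+\eta)p_0$.
\end{theorem}

Theorem~\ref{thm:exact} is proved in Appendix~\ref{app:exact}. The threshold $p^\ast$ of \cite[Theorem~2]{Ren} depends on $w_b$ only through $(4^{w_b}+3\cdot2^{w_b}+2)/(3\E\beta_i^2)$, which equals $4$ for uniform keys. Hence that value cannot be valid for an unstable plant and long keys. The discrepancy arises where the proof in \cite{Ren} bounds $\E(\beta_i^{-2})$ by $1/\E(\beta_i^2)$. Section~\ref{sec:num} gives a counterexample with $w_b=4$.

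\section{Guarded Quantum Encrypted Control}\label{sec:guard}

The factor $S$ in \eqref{eq:S} is large because a small $\beta_i$ may be read as a large one. In this section, the sensor draws the mask privately and conveys it by a code that guards against such overestimates.

\subsection{Sending a Mask over Mismatched Keys}

One pair carries one bit $\zeta_j$ as follows. With probability $r/r_{q_j}$ the sensor publishes $h_j=\zeta_j\oplus q_j$, and otherwise it publishes $h_j=\bot$. Each of the values $h_j=0,1$ has probability $r$, whatever $\zeta_j$ is. Thus, for bits chosen independently of the keys, \emph{the public string $h$ is independent of the bits sent}. The controller forwards $h$, and the actuator computes
\[
\Lambda_j:=\ln\frac{W_{1\oplus h_j}(\hat q_j)}{W_{h_j}(\hat q_j)}\quad\text{if }h_j\ne\bot,\qquad \Lambda_j:=0\quad\text{if }h_j=\bot .
\]
The observation $(h_j,\hat q_j)$ has probability $rW_{\zeta_j\oplus h_j}(\hat q_j)$ if $h_j\neq\bot$, and a probability not depending on $\zeta_j$ otherwise. So $\Lambda_j$ is the log-likelihood ratio of $\zeta_j=1$ against $\zeta_j=0$. Writing $\E_1,\E_0$ for the two expectations, we have
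\begin{equation}\label{eq:llr}
\E_1\Lambda_j=J,\qquad \E_0e^{\Lambda_j}=1,\qquad Z:=\E_0e^{\Lambda_j/2}=\E_1e^{-\Lambda_j/2}<1 .
\end{equation}
For symmetric errors, $Z=2\sqrt{p(1-p)}$. Given $\alpha\in(0,J)$, fix $s>0$ with
\begin{equation}\label{eq:s}
\E_1e^{-s(\Lambda_j-\alpha)}\le1 .
\end{equation}
Such an $s$ exists because the left side has derivative $\alpha-J<0$ at $s=0$.

\begin{mybox}{Guarded Code}
The parameters are $\alpha\in(0,J)$, $\tau>0$ and positive integers $N,w_f,R$. A message is an exponent $k\in\{0,\dots,N\}$ and a matrix $\Fb\in\mathbb R^{n\times n}$ with $\|\Fb\|\le1$. It represents $\Db:=e^{\alpha k/2}\Fb$.
\begin{itemize}
\item[(i)] {\bf Guard.} On the first $N$ pairs, send $\zeta_j=1$ for $j\le k$ and $\zeta_j=0$ for $j>k$.
\item[(ii)] {\bf Header.} Split $[-1,1]$ into $2^{w_f}$ equal cells and round each entry of $\Fb$ to the midpoint of its cell. Write the result and $k$ in $H:=n^2w_f+\lceil\log_2(N+1)\rceil$ bits. Send each bit on $R$ further pairs.
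\item[(iii)] {\bf Decoding.} Read a header bit as $1$ if its $R$ values $\Lambda_j$ have a positive sum, and as $0$ otherwise. This gives $(\hat k,\hat\Fb)$. Accept if $\hat k\le N$ and
\begin{equation}\label{eq:test}
\sum_{j=i+1}^{\hat k}(\Lambda_j-\alpha)\ge-\tau\qquad\text{for all }0\le i<\hat k .
\end{equation}
Output $\hat\Db=e^{\alpha\hat k/2}\hat\Fb$ on acceptance, and $\hat\Db=0$ otherwise.
\end{itemize}
\end{mybox}

The code uses $N+HR$ pairs and a proportional number of arithmetic operations. Its error is small relative to the scale of the message, at every scale.

\begin{lemma}\label{lem:guard}
For every message $(k,\Fb)$,
\begin{equation}\label{eq:eps}
\E\|\hat\Db-\Db\|^2\le\epsilon\,e^{\alpha k},\qquad \epsilon:=n^24^{-w_f}+e^{-s\tau}+2HZ^R(1+n^2e^\tau).
\end{equation}
For fixed $\alpha<J$, any prescribed positive bound on $\epsilon$ can be met with $N+O(\ln^2N)$ pairs as $N\to\infty$.
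\end{lemma}

Lemma~\ref{lem:guard} is proved in Appendix~\ref{app:guard}.

\subsection{Keeping the Original Ciphertext}

We first retain the maps \eqref{eq:explog} and replace only the rule \eqref{eq:beta}. In a \emph{coefficient protocol}, the sensor uses $q$ and private randomness, but not $\xb$, to produce a vector $\beta$ uniform on $\mathcal B^n$ and a public message $h$ independent of $\beta$. The actuator computes $\hat\beta\in\mathbb R^n$ from $(h,\hat q)$. For uniform keys, \eqref{eq:beta} is a coefficient protocol with $h$ empty. Under any such protocol, the eavesdropper's view of a plaintext is the ciphertext of \cite{Ren} together with independent noise.

\begin{theorem}\label{thm:same}
Let the errors be symmetric, with $p$ fixed, and let $\wq=nw_b$.
\begin{itemize}
\item[(i)] If $p<\varphi(1/n)$ and $\rho(\Ab+\Bb\Kb)<1$, then for all large $w_b$ some coefficient protocol makes the loop \eqref{eq:plant}, \eqref{eq:explog} mean-square stable.
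\item[(ii)] If $p>\varphi(1/n)$, $(\Ab,\Bb)$ is controllable and $\rho(\Ab)>1$, then for all large $w_b$ no coefficient protocol does so, for any gain $\Kb$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:same} is proved in Appendix~\ref{app:same}, where the protocol is given explicitly.

\subsection{An Algorithmic Realization}

The ciphertext \eqref{eq:explog} is not $L$-confidential for large $L$, since the laws at $\xb\neq0$ and $2\xb$ are at distance at least $1/2$ for uniform keys. We therefore also change the mask.

\begin{mybox}{Guarded Realization of $\QEC$}
Fix $L>0$, $\theta\in(0,1]$ and a guarded code with $N=\lceil2\theta L/\alpha\rceil$. At each step, the sensor privately draws $Y$ uniform on $[0,L]$ and an independent Haar-distributed orthogonal matrix $\Ob$.
\begin{itemize}
\item[(i)] {\bf Encryption function.} The sensor sends $[\tilde\xb]_i=\exp(e^{-Y}[\Ob\xb]_i)$, $i=1,\dots,n$, and the public string $h$ of the message
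\[
k=\lceil2Y/\alpha\rceil,\quad \Fb=e^{Y-\alpha k/2}\Ob^\top\quad\text{if }Y\le\theta L,\qquad k=0,\quad \Fb=0\quad\text{otherwise.}
\]
\item[(ii)] {\bf Control law function.} The controller sends $[\tilde{\mathbf u}]_{ij}=[\tilde\xb]_i^{[\Kb]_j}$, $i,j=1,\dots,n$, and $h$.
\item[(iii)] {\bf Decryption function.} The actuator decodes $\hat\Db$ and applies $u=\sum_{i,j}[\hat\Db]_{ji}\ln[\tilde{\mathbf u}]_{ij}$.
\end{itemize}
\end{mybox}

The controller still holds no key, and it alone uses $\Kb$ online. Compared with \cite{Ren}, the costs are private randomness, the string $h$, $n^2$ numbers in place of $n$ on the second link, and a small rounding error in $u$. Choosing $\theta<1$ saves pairs by giving up the steps whose masks are the most expensive to guard.

\begin{theorem}\label{thm:conf}
The guarded realization is $L$-confidential. If $L\ge w_b\ln2$, then for every two nonzero states its distance $\TV(\mathcal P_{\xb},\mathcal P_{\xb'})$ is at most that of \eqref{eq:beta}--\eqref{eq:explog} with uniform keys.
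\end{theorem}

Theorem~\ref{thm:conf} is proved in Appendix~\ref{app:conf}.

\section{Optimal Threshold under Intrinsic Quantum Error}\label{sec:main}

Our main theorem shows that the guarded realization uses the keys optimally to first order in $L$.

\begin{theorem}\label{thm:main}
Fix the plant \eqref{eq:plant} and a state satisfying Assumption~\ref{ass}, and let $J$ be given by \eqref{eq:J}.
\begin{itemize}
\item[(i)] Let $\Kb$ be $\theta$-stabilizing and let $\kappa>\theta$. There is $L_0$ such that, whenever $L\ge L_0$ and
\[
\wq J\ge2\kappa L,
\]
the guarded realization with suitable parameters uses at most $\wq$ pairs per step and is $L$-confidential, $1$-regular and mean-square stable.
\item[(ii)] Let $0<\kappa<1-M^{-2}$. There are $\gamma_0,L_0>0$ such that, whenever $L\ge L_0$ and
\[
\wq J\le2\kappa L,
\]
no $L$-confidential and $e^{\gamma_0L}$-regular realization is mean-square stable.
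\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. Part (ii) does not restrict the ciphertext space. It therefore also covers realizations that reconcile the keys by a one-way message within the step.

Since $\theta$ may be taken arbitrarily close to $\theta_c$, the two parts match. This gives the trade-off between confidentiality, key consumption and key errors.

\begin{corollary}\label{cor}
Suppose $\rho(\Ab)>1$.
\begin{itemize}
\item[(i)] Let $\wq^\ast(L)$ be the least number of pairs per step for which some gain has an $L$-confidential, $1$-regular, mean-square stable realization. Then
\[
\lim_{L\to\infty}\frac{\wq^\ast(L)}{L}=\frac{2(1-M^{-2})}{J}.
\]
\item[(ii)] Let the errors be symmetric, $\wq=nw_b$ and $L=w_b\ln2$. For fixed $p$ and all large $w_b$, such a gain and realization exist if $p<\varphi(2\theta_c/n)$ and do not exist if $p>\varphi(2\theta_c/n)$. If $p<\varphi(2/n)$, any prescribed $\Kb$ with $\rho(\Ab+\Bb\Kb)<1$ can be used for all large $w_b$.
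\end{itemize}
\end{corollary}

Part (ii) follows by substituting $\wq J/(2L)=\frac n2(1-2p)\log_2\frac{1-p}{p}$ into Theorem~\ref{thm:main}. Its key budget is that of \cite{Ren}, and by Theorem~\ref{thm:conf} every two nonzero states are at least as hard to distinguish as they are there.

\section{Numerical Examples}\label{sec:num}

The values in this section are evaluated from the formulas above.

\subsection{The Exponential-Logarithmic Realization}

Take $n=1$, $\Ab=2$, $\Bb=1$, $\Kb=-2$ and symmetric errors. By \eqref{eq:S}, each step multiplies the second moment by $16p^2+4p(1-p)S$. The formula of \cite[Theorem~2]{Ren} gives $p^\ast=1/64$ for every $w_b$. At $w_b=4$ we have $S\approx19.47$, so the multiplier at $p=1/64$ is about $1.20$ and the loop is unstable. Table~\ref{tab} lists the true thresholds.

\begin{table}[ht]
\centering
\caption{Exact thresholds of \eqref{eq:beta}--\eqref{eq:explog} for the scalar example (left), and long-key thresholds of the new realizations, valid for every stabilizing gain (right).}\label{tab}
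\medskip
\begin{tabular}{cc}
\toprule
$w_b$ & threshold\\
\midrule
4 & $1.30\times10^{-2}$\\
8 & $8.85\times10^{-4}$\\
16 & $3.48\times10^{-6}$\\
32 & $5.31\times10^{-11}$\\
\bottomrule
\end{tabular}
\qquad
\begin{tabular}{ccc}
\toprule
$n$ & original ciphertext, $\varphi(1/n)$ & guarded, $\varphi(2/n)$\\
\midrule
1 & 0.223 & 0.132\\
2 & 0.298 & 0.223\\
3 & $1/3$ & 0.269\\
10 & 0.407 & 0.370\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Guarded Realization}

For the same plant, $\theta_c=3/4$, and the optimal threshold in Corollary~\ref{cor} is $\varphi(3/2)\approx0.171$.

Lemma~\ref{lem:guard} also certifies finite designs. Let $\wq=1024$, $L=1024\ln2$, $p=0.03$ and $\theta=1$. Choose $N=664$, $\alpha=2L/N$, $w_f=5$, $R=24$ and $\tau=14$, so that $H=15$ and $N+HR=1024$. Since $Z^2e^\alpha<0.99$, condition \eqref{eq:s} holds with $s=1/2$, and \eqref{eq:eps} gives $\epsilon<0.0022$. By \eqref{eq:err} below, each step multiplies the second moment by at most $4e^\alpha\epsilon<0.08$. With the same $1024$ pairs, the realization \eqref{eq:beta}--\eqref{eq:explog} requires $p<10^{-308}$.

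\section{Conclusions}\label{sec:con}

For unstable single-input plants and symmetric errors, the error tolerance of the exponential-logarithmic realization decays exponentially with the key length. We have shown that this decay can be removed with the same keys and the same ciphertext distribution. Among regular memoryless $L$-confidential realizations, the asymptotic limit is $\wq J=2L(1-M^{-2})$, and a code with linear decoding time attains it.

Several questions remain. We do not know whether regularity can be dropped from Theorem~\ref{thm:main}(ii), that is, whether a nonlinear realization can benefit from a one-step gain exponential in $L$. The optimal thresholds for short keys are also open, as are those for quantized ciphertexts and for realizations with memory.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}

The first three lemmas are variants of known facts on multiplicative noise \cite{WW,Bamieh,Elia,BMF}. We prove them in the form needed here.

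\begin{lemma}\label{lem:gain}
Let $u(t)=\hat\Kb(t)\xb(t)$, where the rows $\hat\Kb(t)$ are i.i.d.\ with mean $\bar\Kb$ and covariance $\Sigma$. Put $\bar\Ab=\Ab+\Bb\bar\Kb$. The loop is mean-square stable if and only if $\rho(\bar\Ab)<1$ and $\tr(\Sigma\Gb(\bar\Ab))<1$.
\end{lemma}
{\em Proof}. Since $\E\xb(t)=\bar\Ab^t\xb(0)$, the condition $\rho(\bar\Ab)<1$ is necessary, and we assume it. The matrix $\Xb(t)=\E(\xb(t)\xb^\top(t))$ obeys
\[
\Xb(t+1)=\bar\Ab\Xb(t)\bar\Ab^\top+y_t\Bb\Bb^\top,\qquad y_t:=\tr(\Sigma\Xb(t))\ge0 .
\]
Hence $y_t=f_t+\sum_{j<t}g_jy_{t-1-j}$, where $f_t=\|\Sigma^{1/2}\bar\Ab^t\xb(0)\|^2$ and $g_j=\|\Sigma^{1/2}\bar\Ab^j\Bb\|^2$. Let $\bar g:=\sum_jg_j=\tr(\Sigma\Gb(\bar\Ab))$. If $\bar g<1$, the partial sums of $y_t$ are at most $\sum_tf_t/(1-\bar g)$. Then $y_t\to0$, and so $\Xb(t)\to0$. Conversely, if the loop is stable, then $\Xb(t)$ decays exponentially because the recursion is linear. Taking $\xb(0)=\Bb$ and summing over $t$ gives $(1-\bar g)\sum_ty_t=\bar g$, which forces $\bar g<1$. \hfill$\square$

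\begin{lemma}\label{lem:robust}
Let $\Kb$ be $\theta$-stabilizing. There is $\epsilon_K>0$ such that every memoryless randomized feedback $u=\chi\Kb\xb+\delta$ with $\chi\in\{0,1\}$, $\PP(\chi=1\mid\xb)=\theta$ and $\E(\delta^2\mid\xb)\le\epsilon_K\|\Kb\|^2\|\xb\|^2$ is mean-square stabilizing.
\end{lemma}
{\em Proof}. Let $\|\xb\|_P^2=\xb^\top\Pb\xb$, with $\Pb$ from \eqref{eq:theta}. There is $\varrho<1$ with $\E\|(\Ab+\chi\Bb\Kb)\xb\|_P^2\le\varrho^2\|\xb\|_P^2$ for each $\xb$. By Minkowski's inequality,
\[
\big(\E\|\Ab\xb+\Bb u\|_P^2\big)^{1/2}\le\Big(\varrho+\|\Kb\|\,\|\Bb\|_P\sqrt{\epsilon_K/\lambda_{\min}(\Pb)}\Big)\|\xb\|_P .
\]
The factor on the right is below $1$ for small $\epsilon_K$. \hfill$\square$

\begin{lemma}\label{lem:mahler}
(i) If $\theta_c<\theta\le1$, a $\theta$-stabilizing gain exists. (ii) If $0\le\theta<\theta_c$, there is $\epsilon_\theta>0$ such that no memoryless randomized feedback satisfying
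\begin{equation}\label{eq:snr}
\big(\E(u\mid\xb)\big)^2\le\theta\,\E(u^2\mid\xb)+\epsilon_\theta\|\xb\|^2\qquad\text{for all }\xb
\end{equation}
is mean-square stabilizing.
\end{lemma}
{\em Proof}. If $\rho(\Ab)<1$, then $\Kb=0$ proves (i), and (ii) is vacuous. Let $\rho(\Ab)\ge1$, and take $\mu\ne1$ close to $1$. After a change of coordinates, which only rescales $\epsilon_\theta$, we have
\[
\Ab/\mu=\diag(\Ab_1,\Ab_2),\qquad \Bb/\mu=(\Bb_1;\Bb_2),\qquad \xb=(\xb_1;\xb_2),
\]
with $\rho(\Ab_1^{-1})<1$ and $\rho(\Ab_2)<1$. The second block may be empty. By stabilizability, $(\Ab_1,\Bb_1)$ is controllable. The number $m:=(\det\Ab_1)^2>1$ tends to $M^2$ as $\mu\to1$.

The matrix $\Xb:=\sum_{j\ge1}\Ab_1^{-j}\Bb_1\Bb_1^\top(\Ab_1^\top)^{-j}\succ0$ satisfies $\Ab_1\Xb\Ab_1^\top=\Xb+\Bb_1\Bb_1^\top$. Put $\Pb_1=\Xb^{-1}$. Taking determinants and inverses in this equation gives
\[
1+\Bb_1^\top\Pb_1\Bb_1=m,\qquad \Ab_1^\top\big(\Pb_1-\Pb_1\Bb_1\Bb_1^\top\Pb_1/m\big)\Ab_1=\Pb_1 .
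\]
Define $V_0(\xb)=\xb_1^\top\Pb_1\xb_1$, $\Kb_0\xb=-\Bb_1^\top\Pb_1\Ab_1\xb_1/m$, $v=u-\Kb_0\xb$ and $\xb^+=(\Ab\xb+\Bb u)/\mu$. Expanding $V_0(\xb^+)$ with the two identities yields
\begin{equation}\label{eq:V0}
V_0(\xb^+)-V_0(\xb)=mv^2-u^2 .
\end{equation}
The matrix $\Ab_0=(\Ab+\Bb\Kb_0)/\mu$ is block triangular, with diagonal blocks $\Xb(\Ab_1^\top)^{-1}\Xb^{-1}$ and $\Ab_2$. Thus $\rho(\Ab_0)<1$, and some $\Qb\succ0$ solves $\Qb-\Ab_0^\top\Qb\Ab_0=2\mathbf I$. Let $V_1(\xb)=\xb^\top\Qb\xb$. Since $\xb^+=\Ab_0\xb+\Bb v/\mu$, there is $C>0$ with
\begin{equation}\label{eq:V1}
V_1(\xb^+)-V_1(\xb)\le-\|\xb\|^2+Cv^2 .
\end{equation}

(i) Take $\mu<1$ with $\theta>1-1/m$. Let $\Kb=\frac m{m-1}\Kb_0$ and $u=\chi\Kb\xb$, where $\chi$ is Bernoulli with mean $\theta$. Then
\[
\E(mv^2-u^2)=-\Big(\frac{\theta m^2}{m-1}-m\Big)(\Kb_0\xb)^2,
\]
where the bracket is positive, and $\E v^2$ is a constant multiple of $(\Kb_0\xb)^2$. For small $\eta>0$, the positive definite form $V=V_0+\eta V_1$ therefore satisfies $\E V(\Ab\xb+\Bb u)\le\mu^2V(\xb)$. This gives \eqref{eq:theta}.

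(ii) Take $\mu>1$ with $m(1-\theta)>1$. Let $V=V_0-\eta V_1$ and $m'=m-C\eta$. Choose $\eta>0$ so small that $m'(1-\theta)\ge1$ and $V(\xb(0))>0$ for some $\xb(0)$. By \eqref{eq:V0} and \eqref{eq:V1},
\[
V(\xb^+)-V(\xb)\ge m'v^2-u^2+\eta\|\xb\|^2 .
\]
Set $\epsilon_\theta=\eta/m'$, and suppose that a feedback satisfying \eqref{eq:snr} is stabilizing. All second moments are then finite, and
\[
\E(v^2\mid\xb)\ge\mathsf D(u\mid\xb)\ge(1-\theta)\E(u^2\mid\xb)-\epsilon_\theta\|\xb\|^2 .
\]
Hence $\E(V(\xb^+)\mid\xb)\ge V(\xb)$. It follows that $\E V(\xb(t))\ge\mu^{2t}V(\xb(0))\to\infty$, a contradiction. \hfill$\square$

\medskip
The next lemma underlies both converses. It limits how much less likely the actuator can make a typical action when the public message looks the same. Write $W(\hat q\mid q)=\prod_jW_{q_j}(\hat q_j)$.

\begin{lemma}\label{lem:change}
Consider two joint laws of a public message $T$ and keys $q,\hat q\in\{0,1\}^w$. Under each, let $\hat q$ have law $W(\cdot\mid q)$ given $(T,q)$. Suppose that the errors are symmetric, or that under both laws $q$ is distributed as in Assumption~\ref{ass}. Let $\Delta$ be the total variation distance between the two laws of $T$. Let $z$ be generated from $(T,\hat q)$ by a fixed randomized rule, and call its two laws $\mathcal L$ and $\mathcal L'$. Then for each $\gamma>0$ there are nonnegative measures with
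\[
\mathcal L=\mathcal L_1+\mathcal L_2,\qquad \mathcal L_1\le e^{(J+\gamma)w}\mathcal L',\qquad \text{total mass of }\mathcal L_2\le\Delta+C_\gamma/w,
\]
where $C_\gamma$ depends only on $\gamma$ and $(a,b,c,d)$.
\end{lemma}
{\em Proof}. Let $\nu$ be the minimum of the two laws of $T$, which has mass $1-\Delta$. Let $\phi(\cdot\mid y)$ and $\phi'(\cdot\mid y)$ be the two conditional laws of the sensor's key given $T=y$. Define the sub-probability measure
\[
\Pi(dy,q,q',\hat q):=\nu(dy)\,\phi(q\mid y)\,\phi'(q'\mid y)\,W(\hat q\mid q).
\]
Its marginals in $q$ and $q'$ are bounded above by the first and the second law of the sensor's key, respectively.

Call $(q,q')$ admissible if $\KL(W(\cdot\mid q)\|W(\cdot\mid q'))\le(J+\gamma/2)w$. For symmetric errors every pair is admissible, because $\KL(W_0\|W_1)=\KL(W_1\|W_0)=J$. In the other case, fix a symbol of probability $r$, and suppose that it occurs at most $rw(1+\gamma/(2J))$ times in each of $q$ and $q'$. Then each of the patterns $(q_j,q_j')=(0,1)$ and $(1,0)$ occurs at most that often, so the pair is admissible by \eqref{eq:J}. By Chebyshev's inequality for the two marginals, the inadmissible pairs have $\Pi$-mass $O(1/w)$.

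Given $(y,q,q')$, the variable $\ln\frac{W(\hat q\mid q)}{W(\hat q\mid q')}$ is a sum of $w$ independent bounded terms, and its mean is the divergence above. A second use of Chebyshev's inequality shows that the complement of
\[
\mathcal G:=\big\{W(\hat q\mid q)\le e^{(J+\gamma)w}W(\hat q\mid q')\big\}
\]
has $\Pi$-mass at most $C_\gamma/w$.

Let $\Pi_1$ be the $(y,\hat q)$-marginal of the restriction of $\Pi$ to $\mathcal G$. Its mass is at least $1-\Delta-C_\gamma/w$. Summing over $q'$ shows that $\Pi_1$ is at most the first law of $(T,\hat q)$. Using the inequality that defines $\mathcal G$ and summing over $q$ shows that $\Pi_1$ is at most $e^{(J+\gamma)w}$ times the second law. Take $\mathcal L_1$ to be the image of $\Pi_1$ under the rule generating $z$, and put $\mathcal L_2=\mathcal L-\mathcal L_1$. \hfill$\square$

\section{Proof for Theorem \ref{thm:exact}}\label{app:exact}

The row $[\hat\Kb]_i=\xi_i[\Kb]_i$ has mean $\E(\xi_1)\Kb$ and covariance $\mathsf D(\xi_1)\diag([\Kb]_i^2)$. The criterion is therefore Lemma~\ref{lem:gain}.

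Let the errors be symmetric. In terms of the signs $s_j=2q_{i,j}-1$, formula \eqref{eq:beta} reads
\[
2\beta_i=-(N_b+1)s_{w_b-1}+\sum_{j=0}^{w_b-2}2^js_j .
\]
Given $q$, the actuator's signs are independent, with means $(1-2p)s_j$ and variances $4p(1-p)$. Thus $\E(\hat\beta_i\mid q)=(1-2p)\beta_i$ and
\[
\mathsf D(\hat\beta_i\mid q)=p(1-p)\Big((N_b+1)^2+\frac{N_b^2-1}{3}\Big)=p(1-p)\,\frac{4^{w_b}+3\cdot2^{w_b}+2}{3}.
\]
The conditional mean of $\xi_i$ is constant, and $\E(\beta_i^{-2})=N_b^{-1}\sum_{j\le N_b}j^{-2}$. This gives \eqref{eq:S}, and $S\sim\pi^22^{w_b}/9$ as $w_b\to\infty$.

Now let $\rho(\Ab+\Bb\Kb)<1\le\rho(\Ab)$. The gain $\Kb$ does not vanish on the controllable subspace, since otherwise $\Ab$ and $\Ab+\Bb\Kb$ would have the same spectrum. For every $p$, that subspace is spanned by $\bar\Ab^j\Bb$, $0\le j<n$. So the continuous function $\sum_{j<n}\|\diag(\Kb)\bar\Ab^j\Bb\|^2$ of $p\in[0,1/2]$ has a positive minimum. This minimum is a lower bound on $g(\bar\Ab)$, so stability forces $p=O(2^{-w_b})$. Uniformly in any such range of $p$, we have $\rho(\bar\Ab)<1$ for large $w_b$ and $g(\bar\Ab)\to g(\Ab+\Bb\Kb)$. The criterion becomes $(1+o(1))\,p/p_0<1$, which proves the last claim. \hfill$\square$

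\section{Proof for Lemma \ref{lem:guard}}\label{app:guard}

Fix the message. By \eqref{eq:llr} and Markov's inequality, each header bit is misread with probability at most $Z^R$. The header and the guard use different pairs, so $(\hat k,\hat\Fb)$ is independent of $\Lambda_1,\dots,\Lambda_N$. We bound the contributions of three events to $\E\|\hat\Db-\Db\|^2$.

\emph{The header is correct and accepted.} Every entry of $\hat\Fb-\Fb$ is at most $2^{-w_f}$ in modulus. The contribution is at most $n^24^{-w_f}e^{\alpha k}$.

\emph{The header is correct and rejected.} Here $\|\hat\Db-\Db\|^2\le e^{\alpha k}$. The guard bits $1,\dots,k$ equal $1$. By \eqref{eq:s}, the process
\[
\exp\Big(-s\sum_{j=k-l+1}^{k}(\Lambda_j-\alpha)\Big),\qquad l=0,\dots,k,
\]
is a nonnegative supermartingale that starts at $1$. Rejection requires it to exceed $e^{s\tau}$. By the maximal inequality, this has probability at most $e^{-s\tau}$. The contribution is at most $e^{-s\tau}e^{\alpha k}$.

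\emph{The header is wrong.} This event has probability at most $HZ^R$. Condition on $(\hat k,\hat\Fb)$, and note that $\|\hat\Fb\|\le n$. If $\hat k\le k$ or $\hat k>N$, then $\|\hat\Db\|^2\le n^2e^{\alpha k}$. If $k<\hat k\le N$, the guard bits $k+1,\dots,\hat k$ equal $0$. Acceptance requires \eqref{eq:test} with $i=k$. Since $\E_0e^{\Lambda_j}=1$, Markov's inequality bounds its probability by $e^{\tau-\alpha(\hat k-k)}$. Hence
\[
\E\big(\|\hat\Db\|^2\mid\hat k,\hat\Fb\big)\le n^2e^{\alpha\hat k}e^{\tau-\alpha(\hat k-k)}=n^2e^\tau e^{\alpha k}.
\]
Using $\|\hat\Db-\Db\|^2\le2\|\hat\Db\|^2+2\|\Db\|^2$, we find a contribution of at most $2HZ^R(1+n^2e^\tau)e^{\alpha k}$.

Adding the three bounds gives \eqref{eq:eps}. To meet a prescribed bound on $\epsilon$, first fix $w_f$ and $\tau$, and then take $R$ of order $\ln H$. Since $H=O(\ln N)$, we have $HR=O(\ln^2N)$. \hfill$\square$

\section{Proof for Theorem \ref{thm:same}}\label{app:same}

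(i) The hypothesis on $p$ says that $nJ>\ln2$. Fix $\alpha\in(n^{-1}\ln2,J)$ and $\eta\in(0,1)$. Use a guarded code with $N=\lceil w_b\ln2/\alpha\rceil$ and $\epsilon\le\eta^3$. By Lemma~\ref{lem:guard}, it needs at most $nw_b$ pairs when $w_b$ is large.

The sensor draws $\beta$ uniformly and privately. Let $\mathcal E$ be the event $\min_i|\beta_i|>\eta N_b$, so that $\PP(\mathcal E^c)\le n\eta$. The sensor sends $(k,\Fb)=(N,\diag(\beta)/N_b)$ on $\mathcal E$, and $(0,0)$ otherwise. The actuator sets
\[
\hat\beta_i=N_be^{-\alpha N/2}[\hat\Db]_{ii}.
\]
The string $h$ is independent of $\beta$, so this is a coefficient protocol.

Let $\xi_i=\hat\beta_i/\beta_i$. On $\mathcal E$, \eqref{eq:eps} gives $\E((\xi_i-1)^2\mid\beta)\le\epsilon N_b^2/\beta_i^2\le\eta$. On $\mathcal E^c$, it gives
\[
\E(\xi_i^2\mid\beta)\le\frac{\epsilon N_b^2e^{-\alpha N}}{\beta_i^2}\le\frac{\epsilon N_b}{2\beta_i^2}.
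\]
Since $\E(\beta_i^{-2})\le2/N_b$, we obtain $\E(\xi_i-1)^2\le\eta+2n\eta+2\epsilon\le(2n+3)\eta$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\big((u-\Kb\xb)^2\mid\xb\big)\le(2n+3)\eta\,\|\Kb\|^2\|\xb\|^2 .
\]
For small $\eta$, Lemma~\ref{lem:robust} with $\theta=1$ proves stability.

(ii) Fix $\gamma>0$ with $n(J+\gamma)<\ln2$. Suppose that a stable protocol and gain exist for infinitely many $w_b$, and let $w_b\to\infty$ along these values. Put $[\hat\Kb]_i=[\Kb]_i\hat\beta_i/\beta_i$. This row has finite second moments, because $\E\|\xb(1)\|^2<\infty$ for all $\xb(0)$. Let $\bar\Kb$, $\Sigma$ and $\bar\Ab$ be as in Lemma~\ref{lem:gain}.

We first bound $\hat\Kb$ uniformly. For a controllable single-input pair, the map from a gain to the coefficients of the closed-loop characteristic polynomial is an affine bijection. Hence the set $\{\bar\Kb:\rho(\Ab+\Bb\bar\Kb)\le1\}$ is compact. On this set, the matrix $\sum_{j<n}\bar\Ab^j\Bb\Bb^\top(\bar\Ab^\top)^j$ is continuous and positive definite, so it is uniformly positive definite. Lemma~\ref{lem:gain} now bounds both $\bar\Kb$ and $\tr\Sigma$. Thus $\E\|\hat\Kb\|^2\le C$, with $C$ depending only on $(\Ab,\Bb)$.

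Fix $i$ and let $z=[\Kb]_i\hat\beta_i$. Since $\PP(\beta_i=1)=2^{-w_b}$, we have $\E(z^2\mid\beta_i=1)\le2^{w_b}C$. Apply Lemma~\ref{lem:change} with $T=h$, taking the unconditional law first and the law given $\beta_i=1$ second. The conditioning involves only $q$ and the sensor's randomness, so it preserves the law of $\hat q$ given $(h,q)$. Also $\Delta=0$, because $h$ is independent of $\beta$. For every $\eta>0$, Markov's inequality gives
\[
\PP(|z|>\eta^2N_b)\le\frac{C_\gamma}{nw_b}+e^{(J+\gamma)nw_b}\,\frac{2^{w_b}C}{\eta^4N_b^2}\longrightarrow0 .
\]
Moreover $\PP(|\beta_i|\le\eta N_b)\le\eta$, so $\limsup\PP(|[\hat\Kb]_i|>\eta)\le\eta$. Therefore $\hat\Kb\to0$ in probability. Its second moments are bounded, so $\bar\Kb\to0$. Then $\rho(\bar\Ab)\to\rho(\Ab)>1$, which contradicts Lemma~\ref{lem:gain}. \hfill$\square$

\section{Proof for Theorem \ref{thm:conf}}\label{app:conf}

Let $\|\xb'\|=e^{-\ell}\|\xb\|>0$ with $\ell\ge0$. In the guarded realization, $h$ has a fixed law and is independent of $(Y,\Ob)$. The vector $e^{-Y}\Ob\xb$ has a uniform direction. Its log-norm is independent of that direction and is uniform on $[\ln\|\xb\|-L,\ln\|\xb\|]$. Hence $\TV(\mathcal P_{\xb},\mathcal P_{\xb'})=\min\{1,\ell/L\}$.

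Now consider \eqref{eq:beta}--\eqref{eq:explog} with uniform keys. Some $i$ satisfies $[\xb]_i\ne0$ and $|[\xb']_i|\le e^{-\ell}|[\xb]_i|$. The event $|\ln[\tilde\xb]_i|\ge|[\xb]_i|/N_b$ is certain under $\xb$. Under $\xb'$ it requires $|\beta_i|\le e^{-\ell}N_b$. The distance is thus $1$ if $\ell>\ln N_b$, and at least $1-e^{-\ell}$ otherwise. Finally, $1-e^{-\ell}\ge\ell/(w_b\ln2)$ on $[0,\ln N_b]$. Indeed, the left side is concave, and the inequality holds at both endpoints because $2^{w_b-1}\ge w_b$. \hfill$\square$

\section{Proof for Theorem \ref{thm:main}}\label{app:main}

(i) Fix $\alpha\in(\theta J/\kappa,J)$, and choose the code so that $e^\alpha\epsilon\le\epsilon_K$, with $\epsilon_K$ from Lemma~\ref{lem:robust}. By Lemma~\ref{lem:guard}, it uses $2\theta L/\alpha+O(\ln^2L)$ pairs. For large $L$ this is at most $2\kappa L/J\le\wq$.

The input is $u=\Kb\hat\Db e^{-Y}\Ob\xb$, and $(\hat\Db,Y,\Ob)$ does not depend on $\xb$. So the realization is homogeneous, and it is $L$-confidential by Theorem~\ref{thm:conf}. Let $\chi$ be the indicator of $Y\le\theta L$, which has mean $\theta$. The message represents $\Db=\chi e^Y\Ob^\top$. Hence $u=\chi\Kb\xb+\delta$, with $\delta=\Kb(\hat\Db-\Db)e^{-Y}\Ob\xb$. For either value of $\chi$ we have $\alpha k\le2Y+\alpha$, so Lemma~\ref{lem:guard} gives
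\begin{equation}\label{eq:err}
\E(\delta^2\mid\xb,Y,\Ob)\le\epsilon\,e^{\alpha k-2Y}\|\Kb\|^2\|\xb\|^2\le e^\alpha\epsilon\,\|\Kb\|^2\|\xb\|^2 .
\end{equation}
Stability follows from Lemma~\ref{lem:robust}.

(ii) Fix $\kappa<\theta_1<\theta_2<\theta_3<\theta_c$, and set
\[
\gamma_0=\frac{\theta_1-\kappa}{2},\qquad \gamma=\frac{\gamma_0J}{2\kappa}.
\]
By adding pairs that are ignored, we may assume $\wq=\lfloor2\kappa L/J\rfloor$. Then $(J+\gamma)\wq\le(2\kappa+\gamma_0)L$.

Suppose that a realization is $L$-confidential, $e^{\gamma_0L}$-regular and mean-square stable. Since $\Bb\ne0$, stability gives $\sigma(\xb)<\infty$ for all $\xb$. Regularity at $\xb=0$ with small $\eta$ then gives $\sigma(0)=0$.

For $\xb\ne0$, let $\xb'=e^{-\theta_1L}\xb$. Apply Lemma~\ref{lem:change} to one step from $\xb$ and one step from $\xb'$, with $T$ the sensor's transmission and $z=u$. The key is distributed as in Assumption~\ref{ass} in both cases, and $\Delta\le\theta_1$ by confidentiality. For large $L$, the measure $\mathcal L_2$ has mass at most $\theta_1+C_\gamma/\wq\le\theta_2$. The Cauchy--Schwarz inequality, applied to each part, gives
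\[
|\E(u\mid\xb)|\le\int|u|\,d\mathcal L_2+\int|u|\,d\mathcal L_1\le\sqrt{\theta_2}\,\sigma(\xb)+\big(e^{(2\kappa+\gamma_0)L}\sigma^2(\xb')\big)^{1/2}.
\]
By regularity,
\[
e^{(2\kappa+\gamma_0)L}\sigma^2(\xb')\le e^{(2\kappa+2\gamma_0-2\theta_1)L}\big(\sigma^2(\xb)+\|\xb\|^2\big)=e^{-2\gamma_0L}\big(\sigma^2(\xb)+\|\xb\|^2\big).
\]
Therefore, for all $\xb$, including $\xb=0$,
\[
|\E(u\mid\xb)|\le\big(\sqrt{\theta_2}+e^{-\gamma_0L}\big)\sigma(\xb)+e^{-\gamma_0L}\|\xb\| .
\]
Since $\theta_2<\theta_3$, squaring and applying Young's inequality gives \eqref{eq:snr} with $\theta=\theta_3$ for all $L\ge L_0$. Here $L_0$ depends only on $\kappa$, the plant and $(a,b,c,d)$. This contradicts Lemma~\ref{lem:mahler}(ii). \hfill$\square$

\end{document}
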